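# The Minimax Rate for Node-Level Slopes in Dyadic Regression with Semidefinite Interacted Effects of Bounded Size Is $N^{3/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an undirected dyadic regression on $N$ nodes whose error is a product of exogenous individual effects plus i.i.d. noise. For each fixed nondegenerate law of the effects, Sbai Sassi (2023) estimates all slopes at rate $N$. We show that this rate cannot be made uniform for node-level regressors $X_i+X_j$. Suppose that the noise is Gaussian with variance $\sigma^2$, and that the effects have mean at most $\Gamma$ in norm and a bounded fifth moment. Then the minimax rate is $N^{3/4}$, and the asymptotic minimax variance is exactly $\frac12\Gamma^2\sigma\operatorname{Var}(X_1)^{-1}$. The rate and the constant are unchanged when the product is replaced by an inner product of any dimension, finite or infinite. They are attained by a closed-form estimator with no tuning parameter, which clips the eigenvalues of the fixed effects residuals at the edge of the semicircle. Its risk bound holds for any i.i.d. noise with four moments, and it keeps the rate $N$ at each fixed finite-dimensional law in the class. For every exponent strictly between $3/4$ and $1$, we also construct a fixed infinite-dimensional model in which that exponent is optimal.

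## Introduction

Regressions on network data often include a characteristic of the two nodes through the sum $X_i+X_j$. The log incomes in a gravity equation are an example. If the unobserved individual effects are also additive, the slope on such a regressor is estimable only at rate $\sqrt N$, although the number of observations is of order $N^2$. Sbai Sassi (2023) showed that this changes when the effects interact. With the error
$$\gamma(A_i+A_j)+\delta A_iA_j+V_{ij},\qquad \delta\in\{-1,1\},\tag{1}$$
removing the leading eigenvalue from the least squares criterion gives rate $N$ for every slope. That result holds the law of $A_i$ fixed. A later version adds that the estimator stays consistent under purely additive effects (Sbai Sassi, 2024). We ask how much of the gain from $\sqrt N$ to $N$ can be guaranteed when the dispersion of the effects is unknown.

Several neighboring problems have been studied. Bai (2009) treats time-invariant regressors in panels with strong factors. Zhu (2019) and Armstrong, Weidner and Zeleneev (2022) allow weak factors, but their fast rates rely on a high-rank component in the regressor, whereas $X_i+X_j$ has rank two. Freeman and Weidner (2023), Zeleneev (2026) and Freeman and Kristensen (2026) allow nonparametric, possibly endogenous heterogeneity, and use variation in the regressors that it cannot absorb. For dyadic data, Graham, Niu and Powell (2020) find minimax rates for nonparametric regression. Menzel (2021) and Harrison and Jacho-Chávez (2026) study inference on averages and least squares coefficients whose rate is unknown. We know of no earlier matching bounds, uniform in the law of the effects, for node-level slopes under (1).

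We find the minimax risk together with its constant. When $\gamma$ and the moments of $A_i$ are bounded and the noise is Gaussian, the minimax rate is $N^{3/4}$. The least favorable law puts the eigenvalue of the interaction exactly at the threshold where it starts to separate from the noise spectrum (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2011).

The matching upper bound covers every interaction $\delta\langle U_i,U_j\rangle$ with Hilbert space valued effects, under the same moment bounds. No rank bound, eigenvalue gap or smoothness is assumed. Scalar effects are therefore already the hardest case, even at the level of the constant. Sbai Sassi (2023), and Li and Wager (2022) in a different network problem, reduce the noise from exogenous latent variables by removing leading eigenvectors. Our estimator builds on that idea, but it reweights the whole spectrum.

Section 1 presents the model and the estimator. Section 2 states the bounds, Section 3 gives uniformly valid confidence intervals, and Section 4 discusses the assumptions. The proofs are in Section 5, after the references.

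## 1 The clipped eigenvalue estimator

For $i\ne j$, let
$$Y_{ij}=Y_{ji}=\mu+(X_i+X_j)'\beta+Z_{ij}'\alpha+\delta\langle U_i,U_j\rangle+V_{ij},\qquad\delta\in\{-1,1\}.\tag{2}$$
We observe the $Y_{ij}$, $X_i$ and $Z_{ij}$. The effects $U_i$ take values in a separable real Hilbert space $H\ne\{0\}$. The error (1) is the case $H=\mathbb R$ and $U_i=A_i+\delta\gamma$, after a shift of the intercept. We assume the following throughout.

**A1.** $X_i=X(\xi_i)$ and $Z_{ij}=Z(\xi_i,\xi_j,\xi_{ij})$ are finite-dimensional with finite fourth moments. The $\xi_i$ and the $\xi_{ij}=\xi_{ji}$ are two independent i.i.d. families, and $Z$ is symmetric in its first two arguments. The matrices $\Sigma:=\operatorname{Var}(X_1)$ and $\operatorname{Var}(\tilde Z_{12})$ are invertible, where
$$\tilde Z_{ij}:=Z_{ij}-\mathbb E(Z_{ij}\mid\xi_i)-\mathbb E(Z_{ij}\mid\xi_j)+\mathbb EZ_{ij}.$$
The regressors $Z$ may be absent.

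**A2.** The $V_{ij}=V_{ji}$, $i<j$, are i.i.d. and centered, with variance $\sigma^2>0$ and a finite fourth moment.

**A3.** The $U_i$ are i.i.d. For fixed $\Gamma,M>0$, their law belongs to
$$\mathcal P:=\{P:\ \|\mathbb EU_1\|\le\Gamma,\ \ \mathbb E\|U_1-\mathbb EU_1\|^5\le M\}.$$
The regressors, the effects and the noise are mutually independent.

Assumption A1 separates the additive regressors from the others. Any noncollinear design of this exchangeable form that contains a constant can be written in this way by a linear change of coordinates. The laws of the regressors and of the noise are fixed, while $P$ ranges over $\mathcal P$.

We write $m$ and $C$ for the mean and covariance operator of $P$. The positive eigenvalues of $C$ are $\kappa_k$, with orthonormal eigenvectors $\phi_k$, and $m_k:=\langle m,\phi_k\rangle$. Dyadic arrays are viewed as symmetric matrices with zero diagonal. Eigenvalues are ordered $\lambda_1\ge\dots\ge\lambda_N$, and a function applied to a symmetric matrix acts on its eigenvalues. The semicircle law on $[-2,2]$ is denoted by $\rho$.

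The next two paragraphs are informal. Take $\delta=1$, $\gamma>0$ and a small $s^2=\operatorname{Var}(A_1)$ in (1). The row means of $Y$ reveal $X_i'\beta+\gamma A_i$. Regressing them on $X_i$ gives a variance of order $\gamma^2s^2/N$. The nonadditive part of $Y$ is $A_iA_j+V_{ij}$, as in Tukey's (1949) model of nonadditivity. It separates $A_i$ from $X_i$, and so measures $\beta$ with a variance of order $\gamma^2\sigma^2/(N^2s^2)$. The two variances are equal at $s^2=\sigma/\sqrt N$, where both are of order $N^{-3/2}$.

At that point the matrix $S=(AA'+V)/(\sigma\sqrt N)$ has no outlying eigenvalue to remove. The vector $A$ is spread over the eigenvectors of $S$ according to the measure $\rho(dt)/(2-t)$, whereas the regressor is spread according to $\rho$. Weighting the regression of the row means by $f(S)$ multiplies its variance by
$$\int\frac{f(t)^2}{2-t}\,\rho(dt)\Big/\Big(\int f\,d\rho\Big)^2 .$$
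By the Cauchy–Schwarz inequality this ratio is at least $1/2$, with equality for $f(t)=1-t/2$. This suggests a weight that decreases linearly across the semicircle and vanishes beyond it.

Let $\psi(t):=\max\{-1,\min\{t,1\}\}$ and $q:=1-\psi$. The estimator has three steps.

1. Regress $Y_{ij}$ on $Z_{ij}$, a constant, and fixed effects $y_i+y_j$ with $\sum_iy_i=0$. Let $\hat\alpha$ and $\hat y\in\mathbb R^N$ be the coefficients, and let $R$ be the matrix of residuals.

2. Let $\mathbf X$ have rows $(X_i-\bar X)'$, and let $\hat a$ be the least squares residual of $\hat y$ on $\mathbf X$. With $\operatorname{sign}(0)=0$, put
$$\hat\delta:=\operatorname{sign}(\hat a'R\hat a),\qquad\hat\tau:=\min\{\lambda_1(R),-\lambda_N(R)\}.$$

3. Put
$$\hat Q:=q(\hat\delta R/\hat\tau),\qquad\hat\beta:=(\mathbf X'\hat Q\mathbf X)^{-1}\mathbf X'\hat Q\hat y.\tag{3}$$

If an inverse does not exist or $\hat\tau=0$, set $\hat\beta=0$. This event has vanishing probability. The procedure does not use $\Gamma$, $M$, $\sigma$, $\delta$ or the dimension of $H$.

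## 2 The estimator's minimax behavior

Fix a vector $\eta\neq0$. A *loss* is a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$. Let $\mathcal N$ denote a standard normal variable, and define
$$r_N(P)^2:=\frac{\eta'\Sigma^{-1}\eta}{N}\sum_k\frac{m_k^2\kappa_k}{1+(N-1)\kappa_k^2/\sigma^2},\qquad\omega^2:=\frac{\Gamma^2\sigma}{2}\,\eta'\Sigma^{-1}\eta.\tag{4}$$

The lower bound holds even when all nuisance distributions are known.

**Proposition 1.** *Let the noise be Gaussian. Let $T_N$ be any estimator of $\eta'\beta$, possibly using knowledge of $\alpha$, $\delta$, $\sigma$ and the law of the effects.*

*(a) If $P$ is Gaussian and $\langle m,Cm\rangle>0$, then for every $N\geq2$,*
$$\sup_{\mu,\beta}\mathbb E(T_N-\eta'\beta)^2\ge r_N(P)^2.$$

*(b) For every sequence $P_N$ of such laws and every loss,*
$$\liminf_{N\to\infty}\ \sup_{\mu,\beta}\ \mathbb E\,\ell\Big(\frac{T_N-\eta'\beta}{r_N(P_N)}\Big)\ge\mathbb E\,\ell(\mathcal N).$$

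*Proof.* See Section 5.1. ∎

In the remaining statements, an unlabelled supremum or infimum ranges over all $(\mu,\beta,\alpha,\delta)$ and all $P\in\mathcal P$.

**Proposition 2.** *Under A1–A3, $\hat\alpha-\alpha=O_p(1/N)$ uniformly. For every loss,*
$$\limsup_{N\to\infty}\ \sup\ \mathbb E\,\ell\big(N^{3/4}\eta'(\hat\beta-\beta)\big)\le\mathbb E\,\ell(\omega\mathcal N).$$

*Proof.* See Section 5.5. ∎

Together the two propositions give the main result.

**Corollary 1.** *Assume A1–A3 with Gaussian noise. Whatever the dimension of $H$, and for every loss,*
$$\lim_{N\to\infty}\ \inf_{T_N}\ \sup\ \mathbb E\,\ell\big(N^{3/4}(T_N-\eta'\beta)\big)=\mathbb E\,\ell(\omega\mathcal N),$$
*and $\eta'\hat\beta$ attains this limit.*

*Proof.* Let $P_N$ be Gaussian on a line through the origin of $H$, with mean $\Gamma$ and variance $\sigma/\sqrt{N-1}$. It belongs to $\mathcal P$ for large $N$, and $N^{3/2}r_N(P_N)^2=\omega^2\sqrt{N/(N-1)}\ge\omega^2$. Apply Proposition 1(b) to the loss $\ell(\omega\,\cdot)$, and then Proposition 2. ∎

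The least favorable laws belong to model (1), with $\gamma=\Gamma$ fixed. So no modification of the least eigenvalues estimator is uniformly $N$-consistent in that model. This agrees with the results of Sbai Sassi (2023), which concern a fixed law. The estimator (3) also adapts to a fixed law.

**Proposition 3.** *Assume A1–A3 with a fixed law $P$ that is Gaussian, or has bounded support, or is finite-dimensional. Then*
$$\eta'(\hat\beta-\beta)=O_p\big(N^{-1}+r_N(P)\big).$$
*In the finite-dimensional case this is $O_p(1/N)$.*

*Proof.* See Section 5.6. ∎

In infinite dimension the rate $N$ can fail even though the law does not change with $N$.

**Corollary 2.** *Assume A1–A2 with Gaussian noise, and let $\zeta\in(3/4,1)$. Let the effects be independent of the regressors and the noise, and i.i.d. Gaussian in $\ell^2$ with $\kappa_k=4^{-k}$ and $m_k^2=\kappa_k^{4\zeta-3}$ for $k\ge1$. Then $\hat\beta-\beta=O_p(N^{-\zeta})$. No estimator of $\eta'\beta$ has error $o_p(N^{-\zeta})$ uniformly in $(\mu,\beta)$, even if this law is known.*

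*Proof.* The law belongs to $\mathcal P$ for suitable $\Gamma$ and $M$. Split the sum in (4) at $\kappa_k=N^{-1/2}$. Both parts are comparable to geometric series dominated by the term at the split, so $r_N(P)\asymp N^{-\zeta}$. Apply Propositions 1(b) and 3. ∎

Sbai Sassi (2023) suggests handling a general kernel by removing more eigenvalues. Corollary 2 shows that geometric decay of the eigenvalues is not enough for any method to reach rate $N$. The example has infinite-dimensional effects, so it does not rule out rate $N$ for smooth kernels of a scalar effect.

## 3 Inference

Define the standard error $\hat s$ by
$$\hat s^2:=N^{-1}\|\hat Q\hat a\|^2\,\eta'(\mathbf X'\mathbf X)^{-1}\eta .$$

**Proposition 4.** *Under A1–A3, $N^{3/4}\hat s\le\omega+o_p(1)$ uniformly. For all $z,\epsilon>0$,*
$$\liminf_{N\to\infty}\ \inf\ \mathbb P\big(|\eta'(\hat\beta-\beta)|\le z\hat s+\epsilon N^{-3/4}\big)\ge\mathbb P(|\mathcal N|\le z).$$

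*Proof.* See Section 5.5. ∎

This interval does not require knowledge of $\Gamma$. Under Gaussian noise, no interval with positive uniform asymptotic coverage has length uniformly $o_p(N^{-3/4})$, because its midpoint would contradict Corollary 1.

## 4 Limits and extensions

The uniform improvement on $\sqrt N$ needs a bound on $\gamma$. If $A_i$ is Gaussian with variance $\gamma^{-2}$ and $\gamma\ge N^{1/4}$, then (4) gives $r_N\asymp N^{-1/2}$.

It also needs an interaction of one sign. An indefinite kernel of rank two can be exactly additive:
$$\tfrac12(1+A_i)(1+A_j)-\tfrac12(1-A_i)(1-A_j)=A_i+A_j .$$
With Gaussian $A_i$ and a known intercept, the data are then no more informative about $\beta$ than the $N$ pairs $(X_i,\,X_i'\beta+A_i)$. In a panel the same happens already at rank one, because the factor may be constant over time. The exponent $3/4$ comes from the symmetry of (1), which forces every additive effect to carry an interaction with it.

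We do not determine the minimax constant for a given non-Gaussian noise law, where Proposition 2 is only an upper bound. We also do not treat heteroskedastic noise.

## 5 Proofs and auxiliary results

Replacing $Y$ by $-Y$ changes the signs of $\hat y$, $R$ and $\hat\delta$, and leaves $\hat Q$ unchanged. We therefore take $\delta=1$ throughout. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The vector of ones is $\iota$, and $\Pi:=I-\iota\iota'/N$.

### 5.1 Proof of Proposition 1

We use the standard device of revealing latent variables. Here they are revealed after a shift that depends on the parameter.

Let $b:=\Sigma^{-1}\eta/(\eta'\Sigma^{-1}\eta)$ and $x_i:=b'(X_i-\mathbb EX_1)$, so that $\mathbb Ex_1^2=1/(\eta'\Sigma^{-1}\eta)$. Restrict attention to the submodel $\beta=tb$, $\mu=-2tb'\mathbb EX_1$, in which $\eta'\beta=t$. Define
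$$c_k:=\frac{\kappa_k}{1+(N-1)\kappa_k^2/\sigma^2},\qquad\bar c:=\sum_km_k^2c_k,\qquad h:=\frac1{\bar c}\sum_km_kc_k\phi_k .$$
Then $\langle h,m\rangle=1$ and $C^{-1}h\in H$. Moreover,
$$\frac1{\bar c}=\langle h,C^{-1}h\rangle+\frac{N-1}{\sigma^2}\langle h,Ch\rangle\ge\frac{2\sqrt{N-1}}{\sigma}\|h\|^2.\tag{5}$$

Give the statistician the additional data $B_i:=U_i+tx_ih$. This can only lower the minimax risk. Given the regressors, the $B_i$ are independent Gaussians with means $m+tx_ih$ and covariance $C$. Since $\langle h,m\rangle=1$,
$$Y_{ij}-Z_{ij}'\alpha=\langle B_i,B_j\rangle-t\big(x_i\langle h,B_j-m\rangle+x_j\langle h,B_i-m\rangle\big)+t^2x_ix_j\|h\|^2+V_{ij}.\tag{6}$$
Put $w_i:=\langle h,U_i-m\rangle=\langle h,B_i-m\rangle-tx_i\|h\|^2$. With $B$ held fixed, the derivative in $t$ of the conditional mean in (6) is $-(x_iw_j+x_jw_i)$. The score of the enlarged experiment is therefore
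$$\dot L=\sum_ix_i\langle C^{-1}h,U_i-m\rangle-\sigma^{-2}\sum_{i<j}(x_iw_j+x_jw_i)V_{ij}.\tag{7}$$
By (5), its variance is $\mathcal I:=N\,\mathbb Ex_1^2/\bar c=r_N(P)^{-2}$ for every $t$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk under a smooth prior from below by $1/(\mathcal I+\mathcal I_0)$, where $\mathcal I_0$ is the Fisher information of the prior. Spreading the prior so that $\mathcal I_0\to0$ proves (a).

For (b), fix $u\in\mathbb R$, put $t=u/\sqrt{\mathcal I}$, and work under the parameter value $0$. By (5), the quadratic terms in (6) satisfy
$$\sum_{i<j}\big(t^2x_ix_j\|h\|^2\big)^2=O_p\big(N^2\|h\|^4/\mathcal I^2\big)=O_p(1/N).$$
Define
$$\hat{\mathcal I}:=\langle h,C^{-1}h\rangle\sum_ix_i^2+\sigma^{-2}\sum_{i<j}(x_iw_j+x_jw_i)^2 .$$
Each of its two terms, divided by its mean, has a law free of $P_N$ and tends to one in probability. Hence $\hat{\mathcal I}/\mathcal I\to_p1$. The log likelihood ratio of $t$ against $0$ is then
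$$t\dot L-\tfrac12t^2\hat{\mathcal I}+o_p(1)=u\dot L/\sqrt{\mathcal I}-u^2/2+o_p(1).$$

Divide the first sum in (7) by its standard deviation given $x$, and the second by its standard deviation given $(x,U)$. The results are independent standard normals, so $\dot L/\sqrt{\mathcal I}\to_d\mathcal N$. The experiments are thus locally asymptotically normal in $u$, with unit information. For such experiments, the Hájek–Le Cam theorem states that every estimator $\hat u$ satisfies $\liminf_N\sup_u\mathbb E_u\ell(\hat u-u)\ge\mathbb E\ell(\mathcal N)$ (van der Vaart and Wellner, 1996, Section 3.11). This proves (b). ∎

### 5.2 Semidefinite deformations of a Wigner matrix

Put $W_0:=V/(\sigma\sqrt N)$ and $s_j:=\int t^j\,d\rho$. For $z\ge4$, put $g(z):=\int(z-t)^{-1}d\rho=\int(z+t)^{-1}d\rho$. We use four known facts.

* **(F1)** Under A2, the empirical spectral law of $W_0$ tends to $\rho$ (Wigner's theorem), and $\|W_0\|\to_p2$ (Bai and Yin, 1988).
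* **(F2)** If the $V_{ij}$ are bounded, then $u_N'(z-W_0)^{-1}u_N\to_pg(z)$ for every $z\ge4$ and all deterministic unit vectors $u_N$ (Knowles and Yin, 2013). Our zero diagonal is immaterial, since adding a bounded diagonal to $V$ changes $W_0$ by $O(N^{-1/2})$.
* **(F3)** A convex $L$-Lipschitz function of independent variables with values in $[-K,K]$ deviates from its median by more than $\epsilon$ with probability at most $4\exp\{-\epsilon^2/(16K^2L^2)\}$ (Talagrand, 1996).
* **(F4)** If $f$ is $L$-Lipschitz, then $\|f(B_1)-f(B_2)\|_F\le L\|B_1-B_2\|_F$ for symmetric matrices $B_1,B_2$.

**Lemma 1.** *Let $\mathcal E_1,\dots,\mathcal E_N$ be deterministic subspaces of $\mathbb R^N$ whose maximal dimension is $o(N)$. For every $j$,*
$$\max_i\ \sup\big\{|u'W_0^jv-s_ju'v|:\ u,v\in\mathcal E_i,\ \|u\|=\|v\|=1\big\}\to_p0 .$$

*Proof.* Suppose first that the noise is bounded. For $z\ge4$ and a unit vector $u$, consider
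$$\max_{\|y\|\le1}\{2u'y-y'(z-W_0)y\}.$$
This is a convex function of $(V_{ij})_{i<j}$ with Lipschitz constant $\sqrt2/(\sigma\sqrt N)$. It equals $u'(z-W_0)^{-1}u$ when $\|W_0\|\le3$. By (F1) and (F2), its median tends to $g(z)$ uniformly in $u$. By (F3), a deviation of fixed size has probability at most $4e^{-cN}$ for some $c>0$.

Take $1/4$-nets of the unit spheres of the $\mathcal E_i$. Together they have $N9^{o(N)}$ points, and the norm of a symmetric form is at most twice the maximum of its absolute value on such a net. A union bound shows that the compression of $(z-W_0)^{-1}-g(z)I$ to $\mathcal E_i$ tends to zero in norm, uniformly in $i$. The functions $(z-t)^{-1}$, $z\ge4$, span a dense subspace of the continuous functions on $[-3,3]$. This proves the claim for bounded noise.

In general, let $V^K$ be obtained by truncating the entries at $K$ and recentering them, and let $\sigma_K^2$ be their variance. Apply (F1) to $V^K$ and to $V-V^K$. It shows that $\|W_0-V^K/(\sigma_K\sqrt N)\|\le\epsilon_K+o_p(1)$, where $\epsilon_K\to0$ as $K\to\infty$. The claim follows. ∎

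For $\theta\ge0$, let $\nu_\theta$ be the spectral measure, at the constant function $1$, of the operator $\varphi(t)\mapsto t\varphi(t)+\theta\int\varphi\,d\rho$ on $L^2(\rho)$. It is supported in $[-2,\infty)$ and has mean $\theta$ and variance $1$. The rank-one resolvent formula gives
$$\int(z+t)^{-1}d\nu_\theta=\big(g(z)^{-1}+\theta\big)^{-1}.$$
These measures are the known limits for a single spike (Noiry, 2021). Deformations of rank $o(N)$ are studied by Huang (2018). We need a weighted approximation that is uniform in both the number and the sizes of the spikes.

**Lemma 2.** *Let $f$ be continuous on $[-3,\infty)$ and zero for large $t$, and let $\epsilon>0$. There exist $j_0$ and $\epsilon_0>0$, depending only on $f$ and $\epsilon$, with the following property.*

*Let $W$ be symmetric with $\|W\|\le3$. Let $J$ have orthonormal columns and satisfy $\|J'W^jJ-s_jI\|\le\epsilon_0$ for $j\le j_0$. Let $\Theta=\operatorname{diag}(\theta_k)\succeq0$, and put $S=W+J\Theta J'$ and $\Lambda=(I+\Theta)^{1/2}$. Then*
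$$\Big\|\Lambda\Big\{J'f(S)J-\operatorname{diag}\Big(\int f\,d\nu_{\theta_k}\Big)\Big\}\Lambda\Big\|\le\epsilon.\tag{8}$$

*Proof.* We first prove the conclusion for $f(t)=(z+t)^{-1}$ with $z\ge4$. Put $G:=J'(z+W)^{-1}J$, so that $I\preceq G^{-1}\preceq(z+3)I$. The Neumann series makes $\|G^{-1}-g(z)^{-1}I\|$ as small as desired for suitable $j_0$ and $\epsilon_0$. The Woodbury identity gives $J'(z+S)^{-1}J=(G^{-1}+\Theta)^{-1}$. Both $G^{-1}+\Theta$ and $g(z)^{-1}I+\Theta$ dominate $\Lambda^2$, so
$$\|\Lambda(G^{-1}+\Theta)^{-1}\Lambda\|\le1,\qquad\|\Lambda(g(z)^{-1}I+\Theta)^{-1}\Lambda\|\le1.\tag{9}$$
By the resolvent identity and $\|\Lambda^{-1}\|\le1$, the left side of (8) is at most $\|G^{-1}-g(z)^{-1}I\|$. The conclusion thus holds for these functions, and hence for their finite linear combinations.

Next, suppose that $|f(t)|\le\epsilon'/(4+t)$ on $[-3,\infty)$. Positivity and (9) with $z=4$ bound the left side of (8) by $2\epsilon'$.

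It remains to approximate $(4+t)f(t)$ uniformly by linear combinations of the functions $(4+t)/(z+t)$. Set $y=1/(4+t)$. The target extends continuously to $y\in[0,1]$, and the approximating functions become $1/(1+(z-4)y)$. Differentiating in $z$ at $z=4$ shows that their closed span contains every power of $y$. The Weierstrass theorem completes the proof. ∎

The next inequality produces the constant. It shows that the weight chosen in Section 1 for a spike of size one does at least as well for every other size.

**Lemma 3.** *For every $\theta\ge0$, $\ \theta\int(1-t/2)_+^2\,d\nu_\theta\le1/2$.*

*Proof.* For $\theta\le2$, drop the positive part and use the mean and variance of $\nu_\theta$. This gives the bound
$$\theta\{(1-\theta/2)^2+1/4\}=\tfrac12+\tfrac14(\theta-1)^2(\theta-2)\le\tfrac12 .$$
For $\theta>2$, the ratio $(2-t)/(\theta-t)$ decreases on $[-2,2]$. Hence $(1-t/2)_+\le2|\theta-t|/(\theta+2)$ on the support of $\nu_\theta$. This gives the bound $4\theta/(\theta+2)^2\le1/2$. ∎

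### 5.3 The fixed effects decomposition of the errors

From here on we work along an arbitrary sequence of parameter values and laws $P_N\in\mathcal P$. This makes the conclusions uniform.

Let $B$ be a dyadic array with off-diagonal mean $\bar B$. Its least squares fixed effects $\mathcal A(B)$ and its residual matrix $\mathcal R(B)$ are
$$\mathcal A(B)=\frac{\Pi B\iota}{N-2},\qquad\mathcal R(B)=\Pi\big\{B+\operatorname{diag}(\bar B+2\mathcal A(B)_i)\big\}\Pi.\tag{10}$$
The second formula holds because $\mathcal R(B)$ has zero row sums and off-diagonal entries $B_{ij}-\bar B-\mathcal A(B)_i-\mathcal A(B)_j$.

Let $E$ be the array $\langle U_i,U_j\rangle+V_{ij}$. Define $\Phi:H\to\mathbb R^N$ by $(\Phi h)_i=\langle U_i-\bar U,h\rangle$. For $d\in\{-1,0,1\}$, put
$$a:=\mathcal A(E),\qquad a_0:=\Phi m,\qquad R_0:=\mathcal R(E),$$
$$\tau_0:=\min\{\lambda_1(R_0),-\lambda_N(R_0)\},\qquad Q_d:=q(dR_0/\tau_0).$$
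All of these are functions of $(U,V)$, so they are independent of the regressors.

**Lemma 4.**

*(i) $\|a-a_0\|=O_p(1)$ and $\|a\|=O_p(\sqrt N)$. Also, $R_0=\Phi\Phi^*+\Pi(V+D)\Pi$ for a diagonal matrix $D$ with $\|D\|=o_p(\sqrt N)$.*

*(ii) Both $\tau_0/(\sigma\sqrt N)$ and $-\lambda_N(R_0)/(\sigma\sqrt N)$ tend to $2$ in probability, and $\operatorname{tr}Q_d/N\to_p1$.*

*(iii) The vector $v:=N^{-1/4}Q_1a_0$ satisfies $\iota'v=0$, $\ \|v\|^2\le\Gamma^2\sigma/2+o_p(1)$, and $\max_i|v_i|=o_p(1)$.*

*Proof.* (i) We have $(E\iota)_i=N\langle U_i,\bar U\rangle-\|U_i\|^2+(V\iota)_i$. The last two terms form a vector of norm $O_p(N)$. Further, $\operatorname{tr}\Phi\Phi^*=O_p(N)$ and $\|\bar U-m\|=O_p(N^{-1/2})$. These bounds give the claims about $a$.

Formula (10) gives the expression for $R_0$, with $D=\operatorname{diag}(\bar E+2a_i-\|U_i\|^2)$. By A3, $\max_i\|U_i\|=O_p(N^{1/5})$. Hence $\|D\|=O_p(N^{2/5})$.

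(ii) Put $F:=\Phi/(\sigma\sqrt N)^{1/2}$. Write $FF^*=J\Theta J'+T$, where $\Theta$ holds the eigenvalues above $N^{-1/4}$ and $J$ holds their eigenvectors. Then $0\preceq T\preceq N^{-1/4}I$ and $J'\iota=0$. Since $\operatorname{tr}FF^*=O_p(\sqrt N)$, the matrix $J$ has $O_p(N^{3/4})$ columns. By (i),
$$S:=\frac{R_0}{\sigma\sqrt N}=W+J\Theta J',\qquad\text{where }\ \|W-\Pi W_0\Pi\|=o_p(1).$$
So $S-W_0$ is the sum of a matrix of rank $o_p(N)$ and a matrix of norm $o_p(1)$. The empirical spectral law of $S$ therefore tends to $\rho$. In addition, $\lambda_N(S)\ge-\|W\|\ge-2-o_p(1)$. These facts and the oddness of $\psi$ prove (ii).

(iii) Since $S\iota=0$, every function of $S$ commutes with $\Pi$. Hence $\iota'v=0$.

Let $e_i$ be the $i$th coordinate vector. Extend $J$ by at most one column to an orthonormal basis $J_i$ of the span of $J$ and $\Pi e_i$, and pad $\Theta$ with a zero accordingly. Condition on $U$, and apply Lemma 1 to the spaces spanned by $J_i$ and $\iota$. Now expand $\Pi=I-\iota\iota'/N$ in $J_i'(\Pi W_0\Pi)^jJ_i$. Every term other than $J_i'W_0^jJ_i$ contains a factor $J_i'W_0^l\iota/\sqrt N$, which is $o_p(1)$ uniformly in $i$. Therefore
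$$\max_i\|J_i'W^jJ_i-s_jI\|\to_p0\quad\text{for every }j,$$
and Lemma 2 applies to all the $J_i$ at once.

Let $f_0(t):=q(t/2)$, which equals $(1-t/2)_+$ on $[-2,\infty)$. Lemma 2 for $f_0^2$, together with Lemma 3, gives
$$\|f_0(S)J\Theta^{1/2}\|^2\le\tfrac12+o_p(1).$$
Next, $e_i'f_0(S)J_i=e_i'J_i\,J_i'f_0(S)J_i$. So Lemma 2 for $f_0$ gives, uniformly in $i$,
$$\|e_i'f_0(S)J\Theta^{1/2}\|\le2\|e_i'J\Theta^{1/2}\|+o_p(1)\le2(FF^*)_{ii}^{1/2}+o_p(1)=o_p(1).$$
Restoring $T$ changes the squares of these norms by at most $4N^{-1/4}$. Thus
$$\|f_0(S)F\|^2\le\tfrac12+o_p(1),\qquad\max_i\|e_i'f_0(S)F\|=o_p(1).\tag{11}$$

By (ii), $Q_1-f_0(S)=f_N(S)$ for a random function $f_N$ with $\sup|f_N|=o_p(1)$. With probability tending to one, $f_N$ vanishes on $[3,\infty)$ and $4I+S\succeq I+FF^*$. On that event,
$$\|f_N(S)F\|^2\le7\sup|f_N|^2\,\|F^*(4I+S)^{-1}F\|\le7\sup|f_N|^2 .$$
So (11) also holds with $Q_1$ in place of $f_0(S)$. Since $v=\sqrt\sigma\,Q_1Fm$ and $\|m\|\le\Gamma$, this proves (iii). ∎

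### 5.4 The effect of estimating $\alpha$

We use $\|\mathbf X\|=O_p(\sqrt N)$ and the following bound, valid for any vector $w$ that is a function of $(U,V)$:
$$\mathbb E(\|\mathbf X'w\|^2\mid U,V)\le\operatorname{tr}\Sigma\,\|w\|^2.\tag{12}$$
Put $\hat Q_d:=q(dR/\hat\tau)$, so that $\hat Q=\hat Q_{\hat\delta}$.

**Lemma 5.**

*(i) $\hat\alpha-\alpha=O_p(1/N)$, $\ \|R-R_0\|_F+|\hat\tau-\tau_0|=O_p(1)$, and $\|\hat y-\mathbf X\beta-a\|=O_p(N^{-1/2})$.*

*(ii) $\|\hat Q_d-Q_d\|=O_p(N^{-1/2})$ and $\mathbf X'\hat Q_d\mathbf X/N\to_p\Sigma$.*

*(iii) $\mathbf X'(\hat Q_d-Q_d)a=O_p(\log N)$.*

*Proof.* (i) Let $Z_l$ be the array of the $l$th coordinate of $Z$. The map $\mathcal R$ is an orthogonal projection on dyadic arrays, and its kernel has dimension $N$. Also $\mathcal R(Z_l)=\mathcal R(\tilde Z_l)$, and the entries of $\tilde Z_l$ above the diagonal are centered and uncorrelated. So there is a constant $K$ such that, for all deterministic matrices $B$ and complex vectors $w$,
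$$\mathbb E\langle\mathcal R(Z_l),B\rangle_F^2\le K\|B\|_F^2,\qquad\mathbb E\|\mathcal R(Z_l)w\|^2\le KN\|w\|^2.\tag{13}$$
The second bound follows from the first, one row at a time.

For the same reasons, $\mathbb E\|\tilde Z_l-\mathcal R(Z_l)\|_F^2=O(N)$. The Gram matrix of the $\mathcal R(Z_l)$, divided by $N^2$, therefore tends to $\operatorname{Var}(\tilde Z_{12})$. By (13) and independence, $\langle\mathcal R(Z_l),E\rangle_F=O_p(N)$. Hence $\hat\alpha-\alpha=O_p(1/N)$. The other claims follow from Weyl's inequality and the identities
$$R-R_0=-\sum_l(\hat\alpha_l-\alpha_l)\mathcal R(Z_l),\qquad\hat y-\mathbf X\beta-a=-\sum_l(\hat\alpha_l-\alpha_l)\mathcal A(Z_l).$$

(ii) The first claim follows from (i), Lemma 4(ii), (F4), and the bound $\sup_t|\psi(ct)-\psi(t)|\le|c-1|$ for $c>0$. Given $(U,V)$, the matrix $\mathbf X'Q_d\mathbf X$ has mean $(\operatorname{tr}Q_d-1)\Sigma$. Its entries have variance $O(N)$, because $\|Q_d\|\le2$. This gives the second claim.

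(iii) It suffices to bound $\mathbf X'\{\psi(R/\hat\tau)-\psi(R_0/\tau_0)\}a$. We first change the matrix, using
$$\psi(t/\tau)=\frac2{\pi\tau}\int_0^\infty\frac{\sin(\tau x)\sin(tx)}{x^2}\,dx .$$
By Duhamel's formula,
$$\|\{\sin(xR)-\sin(xR_0)\}a\|\le\|\hat\alpha-\alpha\|\,\Delta(x),\qquad\Delta(x):=\sum_l\int_0^x\|\mathcal R(Z_l)e^{\mathrm isR_0}a\|\,ds .$$
By (13), $\mathbb E(\Delta(x)\mid U,V)\le K'x\sqrt N\|a\|$ for a constant $K'$. Use this for $x\le N$, and the trivial bound $2\|a\|$ for $x>N$. Since $|\sin(\hat\tau x)|/\hat\tau\le\min\{x,1/\hat\tau\}$, we obtain
$$\|\{\psi(R/\hat\tau)-\psi(R_0/\hat\tau)\}a\|\le O_p(1/N)\int_0^N\frac{\min\{x,N^{-1/2}\}}{x^2}\Delta(x)\,dx+O_p(1/N)=O_p\Big(\frac{\log N}{\sqrt N}\Big).$$
Multiplying by $\mathbf X'$ gives $O_p(\log N)$.

We next change the threshold. We have
$$\mathbf X'\{\psi(R_0/\hat\tau)-\psi(R_0/\tau_0)\}a=\int_{1/\tau_0}^{1/\hat\tau}\mathbf X'R_0\,\mathbf 1\{u|R_0|<1\}\,a\;du,$$
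and $|1/\hat\tau-1/\tau_0|=O_p(1/N)$. On the event that this distance is at most $K''/N$, bound the right side by the integral of the norm over $|u-1/\tau_0|\le K''/N$. That range depends only on $(U,V)$. By (12), the norm of the integrand has conditional mean at most $\sqrt{\operatorname{tr}\Sigma}\,\|a\|/u=O_p(N)$. The integral is therefore $O_p(1)$ for each $K''$, which proves (iii). ∎

### 5.5 Proof of Propositions 2 and 4

The claim about $\hat\alpha$ is Lemma 5(i). By Lemmas 4(i) and 5 and by (12),
$$N(\hat\beta-\beta)=(\Sigma^{-1}+o_p(1))\big\{\mathbf X'Q_{\hat\delta}\,a_0+O_p(\log N)\big\}.\tag{14}$$

**Step 1: the sign is correct whenever it matters.** By (12), the projection of $a_0$ on the columns of $\mathbf X$ has norm $O_p(1)$. Hence $\|\hat a-a_0\|=O_p(1)$. Fix $\epsilon>0$ and work on the event $\|a_0\|>\epsilon N^{1/4}$. Since $\Pi\hat a=\hat a$,
$$\hat a'R\hat a=\|\Phi^*\hat a\|^2+\hat a'V\hat a+\hat a'(D+R-R_0)\hat a .$$
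For the first term,
$$\Gamma\|\Phi^*\hat a\|\ge\langle m,\Phi^*\hat a\rangle=a_0'\hat a=(1+o_p(1))\|a_0\|^2 .$$
So that term is at least $(1+o_p(1))\,\epsilon^2\Gamma^{-2}\sqrt N\|a_0\|^2$.

Given $U$, the variable $a_0'Va_0$ is centered with variance at most $2\sigma^2\|a_0\|^4$. The second term is therefore $O_p(\|a_0\|^2+\sqrt N\|a_0\|)$, which is $o_p(\sqrt N\|a_0\|^2)$. The third term is also $o_p(\sqrt N\|a_0\|^2)$. It follows that
$$\mathbb P\big(\hat\delta\ne1,\ \|a_0\|>\epsilon N^{1/4}\big)\to0.\tag{15}$$

On the event $\|a_0\|\le\epsilon N^{1/4}$, we have $\|(Q_d-Q_1)a_0\|\le2\epsilon N^{1/4}$ for each of the three values of $d$. Apply (12) to each value, and let $\epsilon\downarrow0$. Together with (15), this gives
$$\|(Q_{\hat\delta}-Q_1)a_0\|+\|\mathbf X'(Q_{\hat\delta}-Q_1)a_0\|=o_p(N^{1/4}).\tag{16}$$

**Step 2: normal approximation.** By (14), (16) and Lemma 4(iii),
$$N^{3/4}\eta'(\hat\beta-\beta)=L_N+o_p(1),\qquad L_N:=\sum_iv_i\,\eta'\Sigma^{-1}(X_i-\mathbb EX_1).$$
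Given $(U,V)$, the summands are independent and centered, with total variance
$$\omega_N^2:=\|v\|^2\,\eta'\Sigma^{-1}\eta\le\omega^2+o_p(1).$$
Let $\varphi$ have a bounded third derivative, and take $\mathcal N$ independent of $(U,V)$. Lindeberg's replacement bound gives, for a constant $K$,
$$\big|\mathbb E\{\varphi(L_N)-\varphi(\omega_N\mathcal N)\mid U,V\}\big|\le K\|\varphi'''\|_\infty\sum_i|v_i|^3=o_p(1).\tag{17}$$
A loss is bounded and uniformly continuous, so it is a uniform limit of bounded functions of this kind. Since it is nondecreasing in $|t|$,
$$\mathbb E\,\ell\big(N^{3/4}\eta'(\hat\beta-\beta)\big)=\mathbb E\,\ell(\omega_N\mathcal N)+o(1)\le\mathbb E\,\ell(\omega\mathcal N)+o(1).$$
This proves Proposition 2.

**Step 3: the standard error.** By Lemma 5(ii) and Step 1, $\|\hat Q\hat a-Q_{\hat\delta}\,a_0\|=O_p(1)$. With (16), this gives $N^{3/4}\hat s=\omega_N+o_p(1)$. The probability that the interval misses $\eta'\beta$ is thus at most $\mathbb P(|L_N|>z\omega_N+\epsilon/2)+o(1)$.

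Apply (17) to a smooth function with values in $[0,1]$ that equals $0$ for $|t|\le z\omega_N$ and $1$ for $|t|\ge z\omega_N+\epsilon/2$. Its third derivative can be bounded in terms of $\epsilon$ alone. The probability of missing is therefore at most $\mathbb P(|\mathcal N|>z)+o(1)$. This proves Proposition 4. ∎

### 5.6 Proof of Proposition 3

By Lemma 5,
$$N(\hat\beta-\beta)=(\Sigma^{-1}+o_p(1))\{\mathbf X'\hat Qa+O_p(1)\}.$$
If $\langle m,Cm\rangle=0$, then $a_0=0$ and $\|a\|=O_p(1)$. The claim then follows from Lemma 5(ii) and (12). Otherwise $\|a_0\|^2/N$ has a positive limit, and (15) gives $\mathbb P(\hat\delta=1)\to1$. It remains to bound $\mathbf X'\hat Q_1a$.

Write $A_i:=U_i-m$. In each of the three cases there is a constant $K$ with
$$\mathbb E\big(\|A_1\|^2\langle A_1,h\rangle^2\big)\le K\langle h,Ch\rangle\quad\text{for all }h\in H.\tag{18}$$
This is immediate for bounded support, and it follows from the Cauchy–Schwarz inequality for a Gaussian law. In finite dimension, the left side is a quadratic form that vanishes on the kernel of $C$.

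Define
$$h:=\sum_{\kappa_k>N^{-1/2}}\frac{m_k}{\kappa_k}\phi_k,\qquad m^-:=m-Ch,\qquad b:=\frac{\Phi h}N,$$
and
$$t_N^2:=1+N\langle m^-,Cm^-\rangle+\langle h,Ch\rangle=1+\sum_km_k^2\min\{N\kappa_k,\kappa_k^{-1}\}\asymp1+N^2r_N(P)^2 .$$
Then $\|\Phi m^-\|=O_p(t_N)$ and $\|b\|=O_p(t_N/\sqrt N)$. By (18),
$$\Phi^*b-Ch=\frac1N\sum_i\big(A_i\langle A_i,h\rangle-Ch\big)-\bar A\langle\bar A,h\rangle=O_p(t_N/\sqrt N).$$
Lemma 4(i) now gives $a=R_0b+w$, where
$$w=(a-a_0)+\Phi m^--\Phi(\Phi^*b-Ch)-\Pi(V+D)\Pi b,\qquad\|w\|=O_p(t_N).$$

Since $q$ vanishes on $[1,\infty)$, Lemma 4(ii) gives $\|Q_1R_0\|=O_p(\sqrt N)$. Hence $\|Q_1a\|=O_p(t_N)$, and $\mathbf X'Q_1a=O_p(t_N)$ by (12).

The function $tq(t/\tau)$ is $3$-Lipschitz in $t$ and $1$-Lipschitz in $\tau$. So (F4) and Lemma 5(i) give $\|\hat Q_1R-Q_1R_0\|=O_p(1)$, and then $\|(\hat Q_1-Q_1)R_0\|=O_p(1)$. With Lemma 5(ii), this yields $\|(\hat Q_1-Q_1)a\|=O_p(t_N/\sqrt N)$. Therefore $\mathbf X'\hat Q_1a=O_p(t_N)$, and $\hat\beta-\beta=O_p(t_N/N)$. In finite dimension $t_N$ is bounded, which gives the rate $N$. ∎
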